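# The 1/α rule fails for optimizing conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating conditional value-at-risk (CVaR) at level α takes about 1/α times as many samples as estimating a mean. We prove that this rule does not extend to optimization. There is a linear portfolio problem with bounded losses whose mean can be minimized from samples, uniformly over all distributions, but whose CVaR cannot be minimized to constant accuracy from O(1/α) samples by any method. We also show that, for convex problems of finite metric entropy, the rule holds up to a factor polylogarithmic in that entropy, with an exponential deviation bound.

*Keywords:* Conditional value-at-risk; Optimized certainty equivalent; Stochastic programming; Sample complexity; Large deviations

## 1. Introduction

Conditional value-at-risk is among the most widely used coherent risk measures [1], largely because it preserves convexity in optimization models [17]. Its statistical drawback is that only a fraction α of the observations fall in the tail that it measures. It is therefore customary to regard $N$ observations as an effective sample of size $\alpha N$.

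For a single bounded loss, this rule is a theorem. Brown [4] bounded the probability of an optimistic estimation error of size $\varepsilon$ by a quantity decaying exponentially in $\alpha\varepsilon^2N$, and Wang and Gao [20] did the same for pessimistic errors. Brown asked whether similar bounds hold for solutions of optimization problems involving CVaR and other risk measures.

This question is the subject of the present paper. Bounds governed by $\alpha N$, sometimes up to logarithms, are known for finite decision sets [14], for convex Lipschitz losses in Euclidean space [12], and in PAC-Bayesian form [15]. General uniform convergence bounds multiply the Rademacher complexity by $1/\alpha$ [11,16]. Each of these results depends on a particular reason why the risk-neutral problem is easy, and a convex problem can be easy even when uniform convergence fails [18].

Two known reductions suggest that the rule should hold for every convex problem. Mansouri [14] embeds risk-neutral optimization with $\alpha N$ samples into CVaR optimization with $N$ samples. In the other direction, boosting reduces CVaR minimization to $O(\varepsilon^{-2}\log(1/\alpha))$ reweighted risk-neutral problems [22]. One might expect these problems to be able to share a sample. Extra logarithms are known to be necessary in the related setting of proper classification [3], but there decisions cannot be mixed.

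We show the following.

1. **The rule is false, even for linear problems** (Theorem 3.2). For any $\eta>0$ there is a long-only portfolio problem whose worst-case risk-neutral error from $m$ samples tends to zero and is at most $\eta+6\sqrt{(\log m)/m}$. Yet if $\alpha\to0$ with $\alpha N$ bounded, every method has worst-case CVaR error at least $1/8-o(1)$. No bound of Brown's form holds for this problem, whatever the constants.

2. **The rule can fail badly only for extremely large problems** (Theorem 4.1). For a convex problem in dimension $d$, under a Lipschitz condition, it holds up to a factor polylogarithmic in $d$ and the other problem parameters, and independent of α. The deviation probability decays exponentially in $\alpha\varepsilon^2N$. The result covers optimized certainty equivalents and does not use uniform convergence.

The first result is the main one. It uses graphs that Januszkiewicz and Świątkowski [10] constructed in geometric group theory. Their complexes were introduced to learning theory by Brukhim et al. [5], who used them to exhibit an unlearnable multiclass problem. Our task is different, because the risk-neutral problem must be easy under every distribution.

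For a distribution $P$ and a function $h$, we write $Ph$ or $P[h]$ for the expectation of $h$. Logarithms are natural unless a base is shown.

## 2. Background

We use the following class of risk measures, due to Ben-Tal and Teboulle [2].

**Definition 2.1.** Let $\phi$ be closed and convex, with $\operatorname{dom}\phi\subseteq\mathbb R_+$ and $\min\phi=\phi(1)=0$, and let $\phi^*$ be its conjugate. The *optimized certainty equivalent* (OCE) of a bounded loss $X$ is
$$\mu_\phi(X)=\inf_v\{v+\mathbb E\,\phi^*(X-v)\}.$$
The choice $\phi^*(u)=u^+/\alpha$, with $\alpha\in(0,1]$, gives $\mathrm{CVaR}_\alpha$.

An OCE is monotone and translation invariant. The function $\phi^*$ is nondecreasing, with $\phi^*(0)=0$ and $\phi^*(u)\ge u$. If $X\in[0,1]$, then $\mu_\phi(X)\in[0,1]$ and the infimum is attained in $[0,1]$. We also have the dual formula [2]
$$\mu_\phi(X)=\sup\{\mathbb E[qX-\phi(q)]:\ q\ge0,\ \mathbb Eq=1\}.\tag{1}$$
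In particular,
$$\mathrm{CVaR}_\alpha(X)\ge\mathbb E[X\mid E]\quad\text{for every event }E\text{ of probability }\alpha.\tag{2}$$

**Assumption 2.1.** The decision set $\mathcal X$ is convex. The loss $f:\mathcal X\times\Xi\to[0,1]$ is convex in the decision and measurable in the scenario. The samples $\xi_1,\dots,\xi_N$ are independent, with an unknown common distribution $P$ on $\Xi$.

In a *portfolio problem*, each asset $a$ in a countable set has a loss $f(a,\xi)\in[0,1]$. Decisions are finitely supported probability vectors $x$, and $f(x,\xi)=\sum_ax_af(a,\xi)$.

**Definition 2.2.** The *minimax error* at level α is
$$e_\alpha(N)=\inf_{\hat x}\sup_P\Big\{\mathbb E\,\mathrm{CVaR}_\alpha(f(\hat x,\cdot))-\inf_{x\in\mathcal X}\mathrm{CVaR}_\alpha(f(x,\cdot))\Big\}.$$
Here $\hat x$ ranges over rules based on $N$ samples, CVaR is computed under $P$, and the outer expectation is over the samples. The *risk-neutral error* is $e(m)=e_1(m)$.

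In its weakest form, the $1/\alpha$ rule says that if $e(m)\to0$, then $e_\alpha(N)$ is small whenever $\alpha N$ is large. This is the statement that we disprove.

## 3. A lower bound via Januszkiewicz and Świątkowski

Our main tool is the existence of finite $k$-large pseudomanifolds, for every $k$ and in every dimension. We state the consequence for their underlying graphs.

**Theorem 3.1** (Januszkiewicz and Świątkowski [10]). *For all integers $K\ge2$ and $g\ge4$, there is a finite nonempty graph such that:*

*(i) every maximal clique has exactly $K$ vertices;*

*(ii) every clique with $K-1$ vertices lies in at least two maximal cliques;*

*(iii) there is no induced cycle whose length is between $4$ and $g$.*

Fix integers $K\ge2$ and $J\ge1$, and take such a graph with
$$r_j=5^j,\qquad R=5^{J+1},\qquad g=K^2(R+3).$$
We call its maximal cliques *facets*. Two vertices are *apart* if they are distinct and nonadjacent. The set $\Gamma[y]$ consists of $y$ and its neighbors.

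For $1\le t\le K$, a *$t$-chain* is a sequence of facets in which consecutive facets share at least $t$ vertices. Let $d_t(\theta,\theta')$ be the least number of steps in a $t$-chain from $\theta$ to $\theta'$, or $\infty$ if there is none. For a vertex $y$, put $d_t(\theta,y)=\min_{\theta'\ni y}d_t(\theta,\theta')$. These distances satisfy the triangle inequality on facets and are nondecreasing in $t$. Also, $d_K(\theta,y)$ is finite exactly when $y\in\theta$.

We will use the following local version of Dirac's observation on separators in chordal graphs [8].

> (∗) Let $U$ be a set of at most $g$ vertices, let $y\in U$, and let $C\subseteq U\setminus\Gamma[y]$ be connected. Then the vertices of $U\cap\Gamma[y]$ that have a neighbor in $C$ form a clique.

Indeed, if two of them were apart, a shortest path between them with interior in $C$, together with $y$, would be an induced cycle forbidden by (iii).

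The first proposition says that two vertices that are apart approximately locate every facet close to both.

**Proposition 3.1.** *Let $y,z$ be apart and let $r\le r_J$. If each of the facets $\theta,\theta'$ is within $d_t$-distance $r$ of both $y$ and $z$, then $d_t(\theta,\theta')\le2r+2$.*

**Proof.** There is a $t$-chain through $\theta$ from a facet containing $z$ to a facet containing $y$, with at most $r$ steps on either side of $\theta$. Take such a chain for $\theta'$ as well. Let $U$ be the set of all vertices in the two chains, so that $|U|\le(4r+2)K\le g$.

Let $C$ be the component of $z$ in $U\setminus\Gamma[y]$. Let $\sigma$ be the set of vertices in $U\setminus C$ with a neighbor in $C$. Then $\sigma\subseteq\Gamma[y]$, so $\sigma$ is a clique by (∗). Extend it to a facet $\theta_\sigma$.

Each chain starts with a facet that meets $C$ and ends with one that does not. It therefore has two consecutive facets of which only the first meets $C$. Their intersection has at least $t$ vertices and lies in $\sigma$. Hence both $\theta$ and $\theta'$ are within distance $r+1$ of $\theta_\sigma$. □

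Next, let $T$ be a facet and let $y\notin T$. Since $T$ is maximal, $T\setminus\Gamma[y]$ is nonempty. Let $C(y,T)$ be the set of vertices reachable from $T\setminus\Gamma[y]$ by a path of at most $R$ edges that avoids $\Gamma[y]$. Define
$$\sigma(y,T)=\{w\in\Gamma[y]:w\text{ has a neighbor in }C(y,T)\},\qquad A(y,T)=\sigma(y,T)\cup\{y\}.$$
Note that $y\notin\sigma(y,T)$. For $w\in\sigma(y,T)$, we call a path of the above kind that ends at a neighbor of $w$ a *witness* for $w$.

**Proposition 3.2.** *The following statements hold.*

*(a) $A(y,T)$ is a clique.*

*(b) If $t\ge|A(y,T)|$, then $d_t(T,y)>R$.*

*(c) If $Y$ is a clique not contained in $T$, then $Y\cup A(y,T)$ is a clique for some $y\in Y\setminus T$.*

**Proof.** (a) Given $w,w'\in\sigma(y,T)$, let $C$ be the union of a witness for each. This set is connected, because both witnesses start in $T$. Apply (∗) to $U=C\cup\{y,w,w'\}$, which has at most $2R+5\le g$ vertices.

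(b) Suppose that $T=\theta_0,\dots,\theta_r$ is a $t$-chain with $y\in\theta_r$ and $r\le R$. Let $i\ge1$ be the first index with $\theta_{i-1}\cap\theta_i\subseteq\Gamma[y]$. It exists because $\theta_r\subseteq\Gamma[y]$.

Choose $c_0\in T\setminus\Gamma[y]$, and choose $c_l\in(\theta_{l-1}\cap\theta_l)\setminus\Gamma[y]$ for $1\le l<i$. Consecutive vertices $c_l$ are equal or adjacent, so $c_{i-1}\in C(y,T)\cap\theta_{i-1}$. It follows that $\theta_{i-1}\cap\theta_i\subseteq\sigma(y,T)$. Thus $t<|A(y,T)|$.

(c) Let $U$ consist of $T$, $Y$ and, for every $y\in Y\setminus T$ and $w\in\sigma(y,T)$, the vertex $w$ and a witness for it. By (a), $|U|\le2K+K^2(R+2)\le g$. For $y\in Y\setminus T$, let $C_y$ be the component of $U\setminus\Gamma[y]$ that contains $T\setminus\Gamma[y]$. Choose $y$ to maximize $|C_y|$.

Suppose that some $z\in Y$ is apart from some $w\in\sigma(y,T)$. Both lie in $\Gamma[y]$, and $w$ has a neighbor in $C_y$. By (∗), $z$ has no neighbor in $C_y$. In particular, $z\notin T$. The set $C_y\cup\{w\}$ is connected, meets $T$ and avoids $\Gamma[z]$. It is therefore contained in $C_z$, contrary to the choice of $y$. □

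We can now describe the problem.

**Definition 3.1.** Fix $\eta>0$. For each $K\ge2$, let *block $K$* be a graph as above with $J=J_K=K+\lceil1/\eta\rceil$. The blocks are disjoint.

The scenarios are one *claim* for each vertex, one *shock* for each facet, and a single *quiet* scenario. The assets of block $K$ are the triples $a=(\theta,t,j)$, where $\theta$ is a facet, $1\le t\le K$ and $0\le j\le J$. We call $j$ the *level*. Such an asset

- *fails* in claim $y$ unless $y$ is in its block and $d_t(\theta,y)\le r_j$;
- *fails* in shock $T$ exactly when $T$ is in its block, $t<K$ and $d_t(\theta,T)\le R-r_j$;
- does not fail in the quiet scenario.

Its loss is
$$f(a,\xi)=\tfrac12\big(j/J+\mathbf 1\{a\text{ fails in }\xi\}\big).$$

Raising the level adds a small fee and can only remove failures. Raising $t$ cannot create a failure in a shock.

The idea is as follows. Claims reveal vertices of an unknown facet, and any asset that hedges against the unseen vertices is exposed to a nearby shock. A risk-neutral investor need only avoid the shocks that are typical of the distribution, and the sampled shocks show how to do so. Under CVaR, all shocks can be equally likely, so that they reveal nothing, while any one of them can fill half of the tail.

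To solve the risk-neutral problem, we use sample compression in the sense of [13]. A *recipe* is a map that reads at most three prescribed coordinates of a sample and returns an asset.

**Proposition 3.3.** *For each $m$ there is a family of at most $6m^4$ recipes with the following property. For every sample $\xi_1,\dots,\xi_m$ and every asset $a^*$ of any block $K$, some recipe returns an asset $a$ with*
$$f(a,\xi_i)\le f(a^*,\xi_i)+\frac1{J_K}+\frac1m,\qquad i=1,\dots,m.$$

**Proof.** For each nonempty clique $A$, fix a facet $\theta(A)$ containing it. Fix an asset $a_0$ of block 2 with $t=2$ and level 0. This asset fails only in claims.

The recipes are listed below. The scenarios read must lie in one block, which determines $K$ and $J$. Ties are broken in a fixed way, and a recipe returns $a_0$ whenever its description does not apply.

1. Return $a_0$.
2. Read a claim $y$ and return $(\theta(\{y\}),1,0)$.
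3. Read a shock $T$ and return $(T,K,0)$.
4. Read a shock $T$ and a claim $y\notin T$. With $A=A(y,T)$, return $(\theta(A),|A|,0)$.
5. For a prescribed $l\in\{0,\dots,m\}$, read claims $y,z,w$ and put $j=\lceil lJ/m\rceil$, provided $j<J$. Find the largest $t_1$ for which some facet $\theta_1$ is within $d_{t_1}$-distance $r_j$ of both $y$ and $z$. Find the largest $t_2$ with $d_{t_2}(\theta_1,w)\le r_{j+1}$. Return $(\theta_1,t_2,j+1)$.

Over all choices of coordinates, with repetitions allowed, there are at most $1+2m+m^2+m^3(m+1)\le6m^4$ recipes.

Round the level of $a^*$ up to the form $\lceil lJ/m\rceil$, and call the resulting asset $b=(\theta,t,j)$. The level rises by at most $J/m+1$. If $j=J$, then $f(a_0,\cdot)\le1/2\le f(b,\cdot)$ and we are done. Otherwise, it suffices to produce an asset that fails on the sample only where $b$ fails, and that has either level 0 or level $j+1$ in the same block. The total increase in the fee is then at most $1/J+1/(2m)$.

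Let $Y$ be the set of sampled claims in which $b$ does not fail. If $Y$ is empty, use $a_0$. Two cases remain.

*Case 1: $Y$ contains vertices $y,z$ that are apart.* In recipe 5 we have $t_1\ge t$, so $\theta_1$ is within $d_t$-distance $r_j$ of both vertices. Proposition 3.1 gives
$$d_t(\theta,\theta_1)\le2r_j+2\le r_{j+1}-r_j.$$
By the triangle inequality, $(\theta_1,t,j+1)$ fails only where $b$ fails, in claims and in shocks alike.

Choose $w\in Y$ to minimize the resulting $t_2$. Then $t_2\ge t$, and $(\theta_1,t_2,j+1)$ fails in no claim of $Y$. Raising $t$ to $t_2$ creates no failure in a shock, so this asset is as required.

*Case 2: $Y$ is a nonempty clique.* If no shock of this block was sampled, use recipe 2 with any $y\in Y$. Every vertex of $Y$ shares a facet with $y$, and so is within $d_1$-distance $r_0=1$ of $\theta(\{y\})$. If some sampled shock contains $Y$, use recipe 3.

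Otherwise, for each sampled shock $T$ of the block, choose $y_T\in Y\setminus T$ as in Proposition 3.2(c). Let $A$ be a largest one of the cliques $A(y_T,T)$, and put $s=|A|$. Some facet contains $Y\cup A$, so
$$d_s(\theta(A),y)\le1\quad\text{for all }y\in Y.$$
Thus $(\theta(A),s,0)$ fails in no claim of $Y$. For every sampled shock $T$ of the block, Proposition 3.2(b) gives $d_s(T,y_T)>R$. Hence $d_s(T,\theta(A))>R-1=R-r_0$, and the asset does not fail in $T$. Recipe 4 returns this asset. □

We now prove the main result.

**Theorem 3.2.** *The portfolio problem of Definition 3.1 has the following properties.*

*(a) $e(m)\to0$, and $e(m)\le\eta+6\sqrt{(\log m)/m}$ for all $m\ge2$.*

*(b) For every $n>0$,*
$$\liminf_{\alpha\to0}e_\alpha(\lfloor n/\alpha\rfloor)\ge\frac18.$$

*In particular, the number of samples needed for expected CVaR error $1/10$, multiplied by α, tends to infinity as $\alpha\to0$.*

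**Proof.** (a) Enumerate the assets block by block. Add the first $m$ assets, as constant recipes, to the family of Proposition 3.3. Among the assets returned by these at most $7m^4$ recipes, choose one, $\hat a$, with the least sample mean.

The output of a recipe is independent of the coordinates that it does not read. Its true mean minus its sample mean is therefore at most $3/m$ plus a variable $D$ satisfying $\mathbb Ee^{\lambda D}\le e^{\lambda^2/(8m)}$ for all $\lambda$, by Hoeffding's lemma [9]. The expected maximum of these differences is at most $3/m+\sqrt{\log(7m^4)/(2m)}$.

Let $\eta_m$ be the largest value of $1/J_K$ over the blocks not contained in the first $m$ assets. Proposition 3.3 shows that, for every asset $a^*$,
$$\mathbb E\,Pf(\hat a,\cdot)\le Pf(a^*,\cdot)+\eta_m+\frac4m+\sqrt{\frac{\log(7m^4)}{2m}}.$$
By linearity, the infimum of the mean over assets equals its infimum over portfolios. We have $\eta_m\le\eta$, and $\eta_m\to0$ because every block is finite. For $m\ge2$, the last two terms sum to at most $6\sqrt{(\log m)/m}$.

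(b) Fix a block $K$ with set of facets $\Theta$, and let $\alpha\le2/(|\Theta|+1)$. For $\theta\in\Theta$, let $P_\theta$ assign

- probability $\alpha/(2K)$ to each claim $y\in\theta$;
- probability $\alpha/2$ to each shock in $\Theta$;
- the remaining probability to the quiet scenario.

The asset $(\theta,K,0)$ has zero loss under $P_\theta$, so the optimal CVaR is zero.

Draw $\theta$ uniformly from $\Theta$ and then draw $N$ samples from $P_\theta$. Let $\hat x$ be the portfolio chosen by an arbitrary rule, and let $p(\xi)$ be its total weight on assets that fail in scenario $\xi$. The claims and the shock $\theta$ together have probability α. By (2),
$$\mathrm{CVaR}_\alpha(f(\hat x,\cdot))\ge\frac14\Big(p(\theta)+\frac1K\sum_{y\in\theta}p(y)\Big).\tag{3}$$

Condition on the sample and on any randomness in the rule, and let $S$ be the set of observed claims. The facet $\theta$ is now uniform among the facets containing $S$.

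Suppose that $|S|<K$. We exchange one unseen vertex, as in the lower bounds of [7]. Draw $y$ uniformly from $\theta\setminus S$. Draw $\theta'$ uniformly among the other facets containing $\theta\setminus\{y\}$, which exist by (ii), and let $y'$ be its new vertex. This exchange is a symmetric transition on pairs, so $(\theta',y')$ and $(\theta,y)$ have the same distribution. By (i), $y$ and $y'$ are apart.

Every asset fails in at least one of the claim $y$, the claim $y'$ and the shock $\theta$. Indeed, suppose that $(\vartheta,t,j)$ fails in neither claim. It then belongs to block $K$, and $t<K$ because no facet contains both $y$ and $y'$. Hence $d_t(\theta,y)=0$ and $d_t(\theta,y')\le1\le r_j$. Proposition 3.1 gives
$$d_t(\vartheta,\theta)\le2r_j+2\le R-r_j,$$
so the asset fails in the shock $\theta$.

It follows that $p(\theta)+p(y)+p(y')\ge1$. Since $y$ and $y'$ have the same distribution, the conditional expectation of $p(\theta)+p(y)$ is at least $1/2$. The conditional expectation of (3) is therefore at least $\frac18(1-|S|/K)$. This bound is trivially true when $|S|=K$.

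Finally, $\mathbb E|S|\le\alpha N/2$, and so
$$e_\alpha(N)\ge\frac18\Big(1-\frac{\alpha N}{2K}\Big).\tag{4}$$
Take $N=\lfloor n/\alpha\rfloor$, let $\alpha\to0$, and then let $K\to\infty$. □

Theorem 3.2 rules out a general extension of Brown's bound to optimization.

**Corollary 3.1.** *For the problem of Definition 3.1, there are no constants $C,c>0$ and no rules $\hat x=\hat x_{\alpha,N}$ such that, for all α, $N$ and $P$,*
$$\mathbb P\Big(\mathrm{CVaR}_\alpha(f(\hat x,\cdot))\ge\inf_x\mathrm{CVaR}_\alpha(f(x,\cdot))+\tfrac1{16}\Big)\le Ce^{-c\alpha N}.$$

**Proof.** Such a bound would give $e_\alpha(N)\le1/16+Ce^{-c\alpha N}$, contradicting Theorem 3.2(b) for large $n$. □

The proof of Theorem 3.2 also applies to a single block, which has finitely many assets and scenarios. Its risk-neutral error satisfies (a) uniformly in $K$. By (4), its CVaR error from $\lfloor K/\alpha\rfloor$ samples is at least $1/16$ for all small α.

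## 4. An upper bound via mutual information

We now show that the failure in Section 3 requires very large problems. The main tools are the chain rule and the data processing inequality for mutual information $I(\cdot\,;\cdot)$, as in [6]. We also use Sion's minimax theorem [19]: on compact convex sets, minimum and maximum may be interchanged for a function that is convex and lower semicontinuous in the minimizing variable, and concave and upper semicontinuous in the other.

**Assumption 4.1.** The OCE satisfies $\operatorname{dom}\phi\subseteq[0,1/\alpha]$. For each $\delta>0$, there is a finite set of at most $e^{H(\delta)}$ decisions such that every $f(x,\cdot)$ is uniformly within $\delta$ of the loss of one of them.

The first condition says that $\phi^*$ is $(1/\alpha)$-Lipschitz, and it holds for $\mathrm{CVaR}_\alpha$. It is enough to have this Lipschitz bound on $[-1,1]$, since extending $\phi^*$ affinely outside that interval does not change the OCE of a loss in $[0,1]$.

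Fix an integer $m\ge1$ and put
$$\bar e=\max\Big\{m^{-1/2},\ \max_{1\le j\le m}\frac jm\,e(j)\Big\},\qquad n=\lceil m/\alpha\rceil,$$
$$b_0=H(1/m)+\log(m+2),\qquad L=\lceil\log_2b_0\rceil.$$
For example, if $e(j)\le\sqrt{D/j}$ for all $j$, with $D\ge1$, then $\bar e\le\sqrt{D/m}$.

We first make the scenario set finite. Take the set of decisions in Assumption 4.1 for $\delta=1/m$, which we call the *net*. Partition $\Xi$ according to the values of their losses, rounded down to multiples of $1/m$. There are finitely many cells, and every $f(x,\cdot)$ varies by at most $3/m$ on each. Let $\Xi_0$ contain one representative from each cell.

Let $F\subseteq[0,1]^{\Xi_0}$ be the closed convex hull of the restrictions of the losses to $\Xi_0$. By convexity of $f$,
$$\text{every }h\in F\text{ admits }x\in\mathcal X\text{ with }f(x,\cdot)\le h+1/m\text{ on }\Xi_0.\tag{5}$$
For $u=(h,v)\in F\times[0,1]$ and a distribution $Q$ on $\Xi_0$, define
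$$\ell_u=v+\phi^*(h-v),\qquad G(Q)=\min_uQ\ell_u.$$
The loss $\ell_u$ is convex in $u$ and takes values in $[0,1/\alpha]$. The optimal value $G$ is concave in $Q$ and takes values in $[0,1]$.

Fixing the dual weights in (1) turns this into a risk-neutral problem.

**Proposition 4.1.** *For every distribution $P$ on $\Xi_0$, there is a function $\gamma\le G$ with $\gamma(P)=G(P)$ such that the following hold for every finitely valued random distribution $Q$ with $\mathbb EQ=P$.*

*(a) $\gamma(P)\le\mathbb E\gamma(Q)+4\sqrt{\mathbb E\,\mathrm{KL}(Q\|P)/\alpha}$.*

*(b) If $Q'$ is the conditional expectation of $Q$ given $n$ conditionally independent draws from $Q$, then $\mathbb E\gamma(Q')\le\mathbb E\gamma(Q)+4\bar e$.*

**Proof.** In (1), we may restrict attention to weights with $P[\phi(q)]\le1$ and with $q=1$ off the support of $P$. These form a compact convex set. The minimax theorem gives such a $q$, with values in $[0,1/\alpha]$, for which
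$$Pq=1,\qquad G(P)=\min_{h\in F}P[qh-\phi(q)].$$
Define
$$\gamma(Q)=\min_{h\in F,\ v\in[0,1]}Q[v+q(h-v)]-Q[\phi(q)].$$
Then $\gamma(P)=G(P)$, and $\gamma\le G$ by Fenchel's inequality. The last term of $\gamma$ is linear, so it cancels in both (a) and (b).

(a) We have $|v+q(h-v)|\le1+q$. Apply the Cauchy–Schwarz inequality and the bound $\sum(\sqrt Q-\sqrt P)^2\le\mathrm{KL}(Q\|P)$ to obtain
$$\gamma(P)-\mathbb E\gamma(Q)\le\mathbb E\sum_{\xi}(1+q(\xi))\,|P(\xi)-Q(\xi)|\le\sqrt{\mathbb E\,\mathrm{KL}(Q\|P)}\ \sqrt{4P[(1+q)^2]}.$$
Finally, $P[(1+q)^2]\le3+1/\alpha\le4/\alpha$.

(b) Condition on $Q$ and put $\lambda=Qq$. Accept each draw $\xi$ with probability $\alpha q(\xi)$. The number $B$ of accepted draws is binomial with parameters $n$ and $\alpha\lambda$. If $\lambda>0$, then given $B$ they are independent with distribution $qQ/\lambda$.

Apply to them a risk-neutral rule with values in $F$ and error at most $e(B)$; such a rule exists by compactness. For all $j\ge0$ we have $e(j)\le\bar e\,(1+2m/(j+1))$. Also, $\mathbb E[1/(B+1)]\le1/(n\alpha\lambda)$. The expected error in minimizing $Q[qh]$ is therefore at most $(\lambda+2)\bar e$. This is trivially true when $\lambda=0$.

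Let $\hat\lambda$ be the sample mean of $q$, and take $v=\mathbf 1\{\hat\lambda>1\}$. The expected error in minimizing $v(1-\lambda)$ is at most
$$\mathbb E|\hat\lambda-\lambda|\le\sqrt{\lambda/m}\le(1+\lambda)\bar e/2.$$
Since $\mathbb E\lambda=1$, the two errors average to at most $4\bar e$. Optimizing against $Q'$ does at least as well as any rule based on the draws, which proves (b). □

Let $(W,Z)$ be finitely valued, with $Z\in\Xi_0$. We regard $W$ as advice about the scenario $Z$. A *message* is a finitely valued variable generated from $W$ and independent randomness. For a message $M$, let $P_M$ be the conditional distribution of $Z$ given $M$.

The next result replaces advice by a message whose size depends only on what the advice says about one scenario.

**Proposition 4.2.** *Let $\iota=I(W;Z)$. There is a message $M$ with $I(M;W)\le2n\iota$ and*
$$\mathbb EG(P_M)\le\mathbb EG(P_W)+4L\bar e+4\sqrt{2^{-L}\iota/\alpha+1/m}.$$

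**Proof.** Call a message *efficient* if $I(M;W)\le2nI(M;Z)$. A constant message is efficient. Choose an efficient $M$ for which $I(M;Z)$ is within $\alpha/m$ of its supremum over efficient messages. By data processing, $I(M;W)\le2n\iota$.

Set $M_0=W$. Recursively, let $Q_i$ be the conditional distribution of $Z$ given $(M,M_i)$, and let $M_{i+1}$ consist of $n$ fresh draws from $Q_i$. Then
$$Q_0=P_W,\qquad\mathbb E[Q_i\mid M]=P_M,\qquad Q_{i+1}=\mathbb E[Q_i\mid M,M_{i+1}].$$
Put $\iota_i=I(M_i;Z\mid M)=\mathbb E\,\mathrm{KL}(Q_i\|P_M)$, so that $\iota_0\le\iota$. The draws are conditionally independent, and hence
$$I(M_{i+1};W\mid M)\le I(M_{i+1};M_i\mid M)\le n\iota_i.$$
If $\iota_{i+1}\ge\iota_i/2$, the chain rule shows that $(M,M_{i+1})$ is efficient. The choice of $M$ then forces $\iota_{i+1}\le\alpha/m$. In all cases $\iota_{i+1}\le\max\{\iota_i/2,\alpha/m\}$, and so $\iota_L\le2^{-L}\iota+\alpha/m$.

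For each value of $M$, take $\gamma_M$ from Proposition 4.1 at $P_M$. Apply part (a) once and part (b) $L$ times, conditionally on $M$. With Jensen's inequality, this gives
$$\mathbb EG(P_M)\le\mathbb E\gamma_M(Q_L)+4\sqrt{\iota_L/\alpha}\le\mathbb E\gamma_M(Q_0)+4L\bar e+4\sqrt{\iota_L/\alpha}.$$
The result follows from $\gamma_M\le G$. □

We now alternate between reading samples and shortening the advice. The use of the chain rule in the reading step is standard in Bayesian learning (e.g., [21]). For $z\in\Xi_0^N$, write $\hat P_z$ for its empirical distribution.

**Proposition 4.3.** *Let $N\ge8n(L+1)$ and $N'=\lfloor N/2\rfloor$. There is a map $u:\Xi_0^{N'}\to F\times[0,1]$ such that, for every $z\in\Xi_0^N$ and a uniformly random permutation $Z$ of $z$,*
$$\mathbb E\,\ell_{u(Z_1,\dots,Z_{N'})}(Z_N)\le G(\hat P_z)+\Delta,\qquad\Delta=3/m+(4L^2+5L+2)\bar e.$$

**Proof.** By the minimax theorem, it suffices to prove the inequality on average over an arbitrary distribution of $z$, with $u$ allowed to depend on that distribution. Thus, for an exchangeable sequence $Z$, we must show that
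$$\mathbb EG\big(\operatorname{law}(Z_N\mid Z_{\le N'})\big)\le\mathbb EG(\hat P_Z)+\Delta.\tag{6}$$

Call $(k,W)$ a *state* if $W$ is finitely valued and $Z_{k+1},\dots,Z_N$ are exchangeable given $(Z_{\le k},W)$. Its *size* is $I(W;Z_{>k}\mid Z_{\le k})$, and its *value* is $\mathbb EG(\operatorname{law}(Z_N\mid Z_{\le k},W))$.

Start with $k=0$. Let $W$ be a function of $\hat P_Z$ that specifies a decision in the net and a threshold $v\in\{0,1/m,\dots,1\}$, together within $3/m$ of optimal for $\hat P_Z$. Such a pair exists: applying (5), passing to the net and rounding the optimal threshold upward cost at most $1/m$ each. This state has size at most $b_0$ and value at most $\mathbb EG(\hat P_Z)+3/m$.

Consider a state $(k,W)$ of size $b\le b_0$. The chain rule and exchangeability give
$$\sum_{j=k}^{k+4n-1}I(W;Z_N\mid Z_{\le j})=\sum_{j=k}^{k+4n-1}I(W;Z_{j+1}\mid Z_{\le j})\le b.\tag{7}$$
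Choose an index $j$ whose term is at most $b/(4n)$. Passing to the state $(j,W)$ does not increase the value, because $G$ is concave.

For each value of $Z_{\le j}$, apply Proposition 4.2 to $(W,Z_N)$, generating $M$ with randomness independent of $(W,Z)$. Then $(j,M)$ is a state, and its size is at most $I(M;W\mid Z_{\le j})\le b/2$. Since $2^{-L}b\le1$ and $\alpha n\ge m$, Jensen's inequality bounds the increase in value by
$$4L\bar e+4\sqrt{5/(4m)}\le(4L+5)\bar e.$$

After $L$ such rounds, the size is at most 1. One more use of (7) gives an index $j$ with $I(W;Z_N\mid Z_{\le j})\le1/(4n)$. By Proposition 4.1(a), discarding $W$ at this point costs at most $2/\sqrt m\le2\bar e$. All indices used are at most $4n(L+1)\le N'$. Reading the remaining samples up to $N'$ cannot increase the value, and (6) follows. □

Averaging over permutations, as in Hoeffding's treatment of U-statistics [9], now gives a large deviations bound.

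**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, if $N\ge32Lm/\alpha$, there is a rule $\hat x$ such that, for every $P$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\mu_\phi(f(\hat x,\cdot))\ge\inf_x\mu_\phi(f(x,\cdot))+21L^2\bar e+\varepsilon\Big)\le2e^{-\alpha\varepsilon^2N/18}.$$

**Proof.** The condition on $N$ implies $N\ge8n(L+1)$. We may assume that $\varepsilon\le1$, and we put $\beta=\varepsilon/3$. Replace each sample by its representative in $\Xi_0$, obtaining $z\in\Xi_0^N$ with independent coordinates of distribution $P_0$.

For each permutation $\pi$ of the sample, apply the map of Proposition 4.3 to its first $N'$ entries, obtaining $u_\pi$. Let $V_\pi=P_0\ell_{u_\pi}$, and let $\hat V_\pi$ be the average of $\ell_{u_\pi}$ over the other $N-N'$ entries. Denote the averages of $u_\pi$, $V_\pi$ and $\hat V_\pi$ over $\pi$ by $(\hat h,\hat v)$, $V$ and $\hat V$. If $u^*$ attains $G(P_0)$, then convexity and Proposition 4.3 give
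$$\mu_\phi(\hat h)\le V,\qquad\hat V\le\hat P_z\ell_{u^*}+\Delta.\tag{8}$$

A variable $Y\in[0,1/\alpha]$ satisfies
$$\mathbb Ee^{-\alpha\beta Y}\le e^{-\alpha\beta(1-\beta/2)\mathbb EY},\qquad\mathbb Ee^{\alpha\beta Y}\le e^{\alpha\beta(1+\beta)\mathbb EY},$$
because $e^{-s}\le1-s+s^2/2$ and $e^s\le1+s+s^2$ on $[0,1]$. For each fixed $\pi$, the first inequality yields
$$\mathbb E\exp\big\{\alpha\beta(N-N')\big((1-\beta/2)V_\pi-\hat V_\pi\big)\big\}\le1.$$
By Jensen's inequality, the same holds with $V$ and $\hat V$ in place of $V_\pi$ and $\hat V_\pi$. Apply the second inequality to $\ell_{u^*}$. Markov's inequality then shows that each of
$$(1-\beta/2)V<\hat V+\beta,\qquad\hat P_z\ell_{u^*}<(1+\beta)G(P_0)+\beta/2$$
fails with probability at most $e^{-\alpha\beta^2N/2}$.

When both hold, (8) and the bounds $\mu_\phi(\hat h)\le1$ and $G(P_0)\le1$ give
$$\mu_\phi(\hat h)<G(P_0)+\Delta+3\beta.$$
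Choose $\hat x$ from $\hat h$ using (5). This choice and the return from $\Xi_0$ to $\Xi$ add at most $7/m$ to the error. Finally, $\Delta+7/m\le21L^2\bar e$. □

Neither $L$ nor $\bar e$ depends on α. If $\mathcal X\subseteq\mathbb R^d$ has diameter at most 1 and $f$ is $\kappa$-Lipschitz in $x$, in any norm, then $H(\delta)\le d\log(1+2\kappa/\delta)$. If also $e(j)\le\sqrt{D/j}$ with $D\ge1$, Theorem 4.1 gives accuracy $\varepsilon$ from $D/(\alpha\varepsilon^2)$ samples, up to a factor polylogarithmic in $d,D,\kappa$ and $1/\varepsilon$. Theorem 3.2 shows that the dependence on the entropy cannot be removed.

## 5. Conclusions

We have shown that $\alpha N$ is not a valid effective sample size for CVaR optimization in general, even with bounded linear losses and unrestricted diversification. For convex problems of finite metric entropy, it is valid up to a factor polylogarithmic in that entropy. Several questions remain open.

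1. *The true growth in α.* Theorem 3.2 shows that the required sample size grows faster than $1/\alpha$, but gives no rate. The graphs are enormous, and the levels α at which (4) applies are correspondingly small.
2. *The risk-neutral rate.* Our example has a nearly parametric risk-neutral rate down to any prescribed accuracy $\eta$. Below that accuracy we prove only convergence. We do not know whether the same separation is possible with $e(m)=O(m^{-1/2})$.
3. *Computation.* The rule in Theorem 4.1 is obtained from a minimax argument and is not efficient. It would be useful to attain its guarantee with polynomially many calls to a risk-neutral solver.
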